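\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1.3in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\renewcommand\P{\mathbb P}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\cH{\mathcal H}
\DeclareMathOperator\rk{rk}
\DeclareMathOperator\im{im}
\DeclareMathOperator\Gr{Gr}
\DeclareMathOperator\Hom{Hom}
\DeclareMathOperator\Bin{Bin}

\title{\bf Identifiability of Models with Shared Structure\\ under Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data pooled from many sources are rarely collected under a well-conditioned random design. We study $N$ linear systems whose parameters lie in a common unknown $r$-dimensional subspace of $\R^d$, with no assumption on the design matrices. Rui, Horel and Dahleh raised the question of whether counting degrees of freedom tells when such a model is identifiable. We show that it does, up to an additive logarithm, if the count is made in every submodel. The count produces a single number $k$. Generic parameters are not identifiable if $k<r$, and they are uniquely identifiable if $k>r+\frac12\log_2(d-r)$. The constant $\frac12$ cannot be lowered below $\frac14$. For independent designs drawn from any distribution, we locate the sharp threshold on the number of systems whenever $r\gg\log d$. Low rank matrix completion is a special case. For it, we obtain a deterministic polynomial-time algorithm that finds the largest rank at which a given pattern is uniquely completable, up to an additive logarithm.
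\end{abstract}

\section{Introduction}

Hospitals record different sets of variables, and engineers test similar devices with whatever inputs they are able to apply. In such settings each system $i$ supplies a few observations
\begin{equation}\label{eq:model}
Y_i=X_i\beta_i+w_i,\qquad i\in[N],
\end{equation}
which do not determine its parameter $\beta_i\in\R^d$. Pooling can help if all the $\beta_i$ belong to one unknown subspace $\cB_0$ of dimension $r<d$.

Rui, Horel and Dahleh \cite{RHD} asked when many systems make up for a small number $T$ of observations per system. The subspace has $r(d-r)$ degrees of freedom and each system adds $r$, which led them to the condition
\begin{equation}\label{eq:count}
NT\ \ge\ r(d-r)+Nr .
\end{equation}
They left its justification open and analyzed a spectral estimator for Gaussian designs. The applications they describe, fragmented health records and time series, have designs with a great deal of structure. For such designs \eqref{eq:count} alone cannot be the answer, since it may hold even though some feature is never observed.

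In this paper we answer the identifiability question for all designs, up to an additive logarithm. Suppose we are told that $\cB_0$ lies in a larger subspace $\cE$. This gives a smaller model of the same kind, which must pass its own version of \eqref{eq:count}. Our main theorem says that these conditions are nearly sufficient. If every submodel passes the count with $\frac12\log_2(d-r)$ equations per extra dimension to spare, then generic parameters are uniquely determined. The number of spare equations per dimension does not grow with $r$, and we show by example that its logarithmic order is necessary.

The difficulty is that all the equations of one system involve the same $r$ coefficients. They are therefore not independent generic constraints, and the usual matroid arguments do not apply. We place the coefficients on a polynomial curve and use a Wronskian determinant to turn any ambiguity into a submodel that nearly fails the count.

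We then treat random designs with an arbitrary law, where a second argument gives a sharp threshold on $N$. We evaluate the threshold for impulse response identification and for fragmented records. Finally, we apply the main theorem to matrix completion with deterministic patterns.

\subsection{Related Work}

\paragraph{Meta-learning and shared representations.}
Error rates for estimating $\cB_0$ appear in \cite{TJJ,RHD} and were sharpened in \cite{NSXY,DDF,CCK}. These works handle noise and give efficient estimators. They assume random, well-conditioned covariates and determine sample sizes up to constant or logarithmic factors.

\paragraph{Generic measurements.}
A noiseless system confines the subspace to a Schubert variety. For designs in general position, Kleiman's theorem \cite{Kle} is the classical tool for intersecting such varieties. Identifiability of nonlinear models under generic measurements is studied in \cite{BGMV,TCD}. Our designs need not be in general position.

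\paragraph{Low rank matrix completion.}
If each $X_i$ selects coordinates, the problem is to complete the matrix $[\beta_1\cdots\beta_N]$. Generic completability was studied through rigidity theory in \cite{SC,KTT,JJT}. These papers give randomized rank tests, necessary counts of entries, and sufficient conditions for uniqueness. Combinatorial criteria for finite completability are known in rank two \cite{Ber} and for columns with exactly $r+1$ entries \cite{PBN}. We know of none for general patterns and ranks. Our passage from local to global uniqueness adapts Connelly's stress argument \cite{Con} and the use of redundancy in \cite{JJT}.

\paragraph{Codes and identity testing.}
Dimension inequalities over all subspaces govern Brascamp--Lieb inequalities \cite{BCCT} and the local properties of random linear codes \cite{LMS}. Brakensiek, Chen, Dhar and Zhang \cite{BCDZ} combine such inequalities with subspace designs to obtain a deterministic polynomial-time algorithm for the matrix completion matroid, conditional on a conjecture of Mason. Our algorithm follows their idea of substituting subspace designs for generic subspaces.

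The main proof uses two known devices. Guruswami and Kopparty \cite{GK} bound sums of dimensions by counting the zeros of a Wronskian. That all derivatives of a vector polynomial are spanned by derivatives in few variables is the rank concentration principle of \cite{ASS,FSS}.

\section{Preliminaries}

\subsection{General notations}

We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$, and $\mathbf e_j$ for a coordinate vector. A property holds \emph{generically} if it holds outside the zero set of a nonzero polynomial. It then holds almost everywhere. A matrix with polynomial entries has its maximal rank generically. The sets to which we apply Fubini's theorem are semialgebraic, hence measurable.

\subsection{Subspaces}\label{sec:sub}

The set of $r$-dimensional subspaces of $\R^d$ is $\Gr(r,d)$, and $P_E$ is the orthogonal projection onto $E$. An \emph{arrangement} is a finite-dimensional real vector space $V$ with subspaces $K_1,\dots,K_N$. For a subspace $E\subseteq V$ and for $\phi=(\phi_1,\dots,\phi_N)\in(\R^p)^N$, set
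\begin{align*}
u_i(E)&=\dim E-\dim(E\cap K_i),\\
L_p(\phi)&=\{\Delta\in\Hom(\R^p,V):\ \Delta\phi_i\in K_i\text{ for all }i\},\\
\ell(p)&=\min_\phi\ \dim L_p(\phi).
\end{align*}
The minimum is attained for generic $\phi$. Maps with values in $E$ form a space of dimension $p\dim E$, on which the $i$th condition imposes at most $u_i(E)$ equations. Hence
\begin{equation}\label{eq:easy}
\ell(p)=0\quad\Longrightarrow\quad \sum_i u_i(E)\ge p\dim E\ \text{ for all }E\subseteq V .
\end{equation}

\subsection{Random variables}

Let $Z$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$, and let $x>0$. By the Chernoff bound, $\P[Z\ge x]$ for $x\ge\mu$ and $\P[Z\le x]$ for $x\le\mu$ are both at most
\begin{equation}\label{eq:chernoff}
\exp(x-\mu)(\mu/x)^x\le\exp\big(-(\sqrt\mu-\sqrt x)^2\big).
\end{equation}

\section{Model}

Fix $1\le r<d$ and arbitrary matrices $X_i\in\R^{T_i\times d}$. The parameters are $\beta_i=B_0\phi_i$, where the columns of $B_0\in\R^{d\times r}$ form a basis of $\cB_0$ and the coefficients $\phi_i\in\R^r$ are unknown. When the noise in \eqref{eq:model} has a fixed centered law, two parameter values give the same distribution exactly when they give the same means. Identifiability therefore concerns the map
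\[
\Psi(B,\phi)=(X_iB\phi_i)_{i\in[N]} .
\]

A subspace $\cB'\in\Gr(r,d)$ is \emph{consistent} if $X_i\beta_i\in X_i\cB'$ for all $i$. The designs are \emph{identifying} if, for almost every $(B_0,\phi)$, the only consistent subspace is $\cB_0$. In that case every $\beta_i$ with $\rk X_i\ge r$ is determined as well. The other $\beta_i$ would remain undetermined even if $\cB_0$ were known.

We call $\cB\in\Gr(r,d)$ \emph{regular} if $\dim X_i\cB=\min(r,\rk X_i)$ for all $i$. Generic subspaces are regular.

\section{Hereditary Parameter Count}

\subsection{Counting in submodels}

Let $\cB$ be regular, and let $\cE\supsetneq\cB$ have dimension $r+e$. Locating $\cB$ inside $\cE$ involves $re$ unknowns. System $i$ supplies $\dim X_i\cE$ equations, of which $\dim X_i\cB$ are spent on its own coefficients. We define
\begin{equation}\label{eq:k}
k(\cB)=\min_{\cE\supsetneq\cB}\frac{\sum_{i}(\dim X_i\cE-\dim X_i\cB)}{\dim\cE-r},
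\qquad k=\max_{\cB\text{ regular}}k(\cB),
\end{equation}
and call $k$ the \emph{strength} of the designs. The inequality $k(\cB)\ge r$ says that every submodel has at least as many equations as unknowns. If all designs have rank $T\ge r$, the submodel $\cE=\R^d$ gives \eqref{eq:count}.

Other submodels detect other obstructions. For $\cE=\cB+\R\mathbf e_j$, the count requires feature $j$ to appear in at least $r$ systems. Or suppose that two groups of systems record two sets of features, which together cover $[d]$, have at least $r$ elements each, and share only $r-1$. The vectors that agree with some element of $\cB$ on each set form a subspace of dimension $r+1$. No system distinguishes it from $\cB$, so $k=0$ however large $N$ is.

\subsection{Linearization}\label{sec:lin}

To a regular $\cB$ we attach the arrangement
\[
V=\R^d/\cB,\qquad K_i=(\ker X_i+\cB)/\cB ,
\]
and we write $\ell_\cB$ for its function $\ell$. For $E=\cE/\cB$, the surjection $E\to X_i\cE/X_i\cB$ has kernel $E\cap K_i$. Thus $u_i(E)=\dim X_i\cE-\dim X_i\cB$ is the summand in \eqref{eq:k}.

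Suppose that all $\rk X_i\ge r$, and let $B$ be a basis of $\cB$. The kernel of $D\Psi(B,\phi)$ is given by the equations $X_i(\dot B\phi_i+B\dot\phi_i)=0$. A solution $\dot\phi_i$ exists if and only if $\dot B\phi_i\in\cB+\ker X_i$, and it is then unique. So the only condition on $\dot B$ is that its reduction modulo $\cB$ belong to $L_r(\phi)$, and
\begin{equation}\label{eq:kernel}
\dim\ker D\Psi(B,\phi)=r^2+\dim L_r(\phi).
\end{equation}
The term $r^2$ accounts for changes of basis. The elements of $L_r(\phi)$ are the first-order motions of the subspace that the data cannot see.

\section{Results}

\subsection{Fixed designs}

Our main result is that the strength decides identifiability outside a window of logarithmic width.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_N$ be arbitrary designs of strength $k$.
\begin{enumerate}
\item[(a)] If $k<r$, then for almost every $(B_0,\phi)$ infinitely many subspaces are consistent.
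\item[(b)] If $k>r+\frac12\log_2(d-r)$, then the designs are identifying. More precisely, it suffices that one regular $\cB$ satisfy
\begin{equation}\label{eq:suff}
\sum_i(\dim X_i\cE-\dim X_i\cB)>re+\tfrac12\,e\log_2e
\end{equation}
for all $\cE\supsetneq\cB$, where $e=\dim\cE-r$.
\end{enumerate}
Moreover, for all $r\ge2$ and $d\ge r+4$ there are designs with $k\ge r+\frac14\log_2(d-r)-\frac52$ for which the conclusion of \textup{(a)} holds.
\end{theorem}

The proof is in Appendix \ref{app:main}, and its central step is a converse to \eqref{eq:easy}. Taking $\phi_i=(1,t_i,t_i^2,\dots)$ turns an invisible motion into a vector polynomial in a variable $z$, whose value at $z=t_i$ lies in $K_i$. The Wronskian of this polynomial has low degree in $z$. It vanishes at $z=t_i$ to order $u_i(E)$, less one for each column that was differentiated in $t_i$. The columns can be chosen so that the total loss is at most $\frac12e\log_2e$.

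When $r\gg\log d$, the necessary and the sufficient condition agree to within a factor $1+o(1)$, uniformly over all designs.

\subsection{Sample complexity}

Now let the designs be independent copies of a random matrix $X$ with any distribution. Its rows may be dependent and its rank may be random. Define the \emph{strength per system}
\[
\kappa=\sup_{\cB}\kappa(\cB),\qquad
\kappa(\cB)=\inf_{\cE\supsetneq\cB}\frac{\E[\dim X\cE-\dim X\cB]}{\dim\cE-r}\in[0,1].
\]
The supremum is over subspaces that are regular with probability one. By Fubini's theorem, almost every subspace is of this kind.

\begin{theorem}\label{thm:random}
For every distribution of $X$,
\begin{align*}
\P[\text{the designs are identifying}]&\le\exp\big(-(\sqrt r-\sqrt{N\kappa})^2\big)&&\text{if }N\kappa\le r,\\
\P[\text{the designs are not identifying}]&\le d^2\exp\big(-(\sqrt{N\kappa}-\sqrt r)^2\big)&&\text{if }N\kappa\ge r.
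\end{align*}
\end{theorem}

The proof is in Appendix \ref{app:random}. For every $r$, a number of systems of order $(r+\log d)/\kappa$ suffices. For $r\gg\log d$, identifiability has a sharp threshold at $N=r/\kappa$.

\subsection{Time series and fragmented records}

We compute $\kappa$ for two structured designs. The first arises when $\beta_i$ is an impulse response of length $d$ and we observe $T$ consecutive outputs. In the second, features are recorded at unequal rates.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] Let $r<T\le d$ and $X=(v_{t-j})_{t\in[T],j\in[d]}$, where the input sequence $v$ has a joint density. Then $\kappa=(T-r)/(d-r)$.
\item[(b)] Let $X$ select each coordinate $j$ independently with probability $p_j\in(0,1)$, and put $T=\sum_jp_j$. If $(T-r)/\sqrt T\to+\infty$, then
\[
\kappa=(1+o(1))\min\Big\{\frac{T-r}{d-r},\ \min_jp_j\Big\}.
\]
\end{enumerate}
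\end{proposition}

In case (a), the threshold $r/\kappa$ is exactly the one predicted by \eqref{eq:count}, however strongly the inputs are correlated in time. In case (b), there is asymptotically just one further requirement: the rarest feature must be seen $r$ times.

\subsection{Matrix completion}

Let $X_i$ select a fixed set of coordinates $\Omega_i\subseteq[d]$, and let $r<\min(d,N)$. The pattern is \emph{completable at rank $r$} if the designs are identifying and all $|\Omega_i|\ge r$. Equivalently, almost every $d\times N$ matrix of rank $r$ is the only matrix of rank at most $r$ with its observed entries.

The strength is defined through an auxiliary subspace $\cB$. For matrix completion, our method can be applied to both rows and columns, which removes all generic choices.

\begin{theorem}\label{thm:algo}
There is a deterministic algorithm, running in time polynomial in $d$ and $N$, that takes a pattern and returns an integer $s$ with the following property. The pattern is completable at every rank $r<s-\log_2(dN)$ and at no rank $r>s+1$.
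\end{theorem}

The strength can also be bounded directly for explicit patterns.

\begin{proposition}\label{prop:expander}
Suppose that the $d\times N$ incidence matrix of the pattern has $T$ ones per column, $D$ ones per row, and second singular value $\eta\sqrt{DT}$. There is a universal constant $C$ such that $T\ge C(r+\ln N)$ implies
\[
k\ge D\,\big(1-8r/T-4\eta^2\ln d\big).
\]
\end{proposition}

Both results are proved in Appendix \ref{app:mc}. For a bipartite Ramanujan graph we have $N=d$, $D=T$ and $\eta^2\le4/T$. By Theorem \ref{thm:main}, every such graph whose degree is at least a large constant times $r+\log d$ is completable at rank $r$. If instead $r\gg\log d$, $T\gg r+\log N$ and $\eta^2\log d\to0$, then $D=(1+o(1))r$ suffices. This matches \eqref{eq:count}, including the constant.

\subsection{Comparison with related work}

Two earlier methods give sufficient conditions in terms of the strength. The first splits the systems into groups whose subspaces $K_i$ have zero intersection, and assigns one coordinate vector $\phi_i$ to each group. The polymatroid packing theorem of \cite{CCV} provides enough groups when $k$ is of order $r\log d$. The second is a union bound over the subspaces $E$, as used for codes in \cite{LMS}. It loses an additive term of order $d$. Theorem \ref{thm:main} replaces both losses by an additive $\frac12\log_2 d$, which is optimal up to a factor of two and an additive constant.

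Theorem \ref{thm:algo} is approximate, whereas the algorithm of \cite{BCDZ} is exact, but it rests on no conjecture. For Ramanujan patterns, \cite{BJ} requires degree of order $r^2$. That result provides a convex recovery algorithm under incoherence assumptions, while ours concerns uniqueness only.

\section{Conclusion}

Counting parameters in every submodel decides whether a shared subspace is identifiable under arbitrary designs, up to an additive term of order $\log d$ that cannot be removed. Under random designs, the same count gives the sharp number of systems once $r\gg\log d$.

These results hold for almost every parameter value. They give neither an efficient recovery algorithm nor error bounds under noise, and both remain to be found in this generality. We also do not know the best constant between $\frac14$ and $\frac12$, or whether the logarithm is needed for coordinate designs.

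\begin{thebibliography}{99}\small
\bibitem{RHD} M. Rui, T. Horel, and M. Dahleh, ``Estimation of models with limited data by leveraging shared structure,'' arXiv:2310.02864, 2023.
\bibitem{TJJ} N. Tripuraneni, C. Jin, and M. Jordan, ``Provable meta-learning of linear representations,'' \emph{ICML}, 2021.
\bibitem{NSXY} X. Niu, L. Su, J. Xu, and P. Yang, ``Learning with shared representations: statistical rates and efficient algorithms,'' arXiv:2409.04919.
\bibitem{DDF} S. Ding, F. Du, and C. Fang, ``Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation,'' arXiv:2605.00473.
\bibitem{CCK} T. Cai, A. Chakraborty, and S. Kpotufe, ``The geometry of multitask learning: sharp rates for shared subspace estimation,'' arXiv:2610.40713.
\bibitem{Kle} S. Kleiman, ``The transversality of a general translate,'' \emph{Compositio Math.}, vol. 28, 1974.
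\bibitem{BGMV} P. Breiding, F. Gesmundo, M. Micha{\l}ek, and N. Vannieuwenhoven, ``Algebraic compressed sensing,'' arXiv:2108.13208.
\bibitem{TCD} J. Tachella, D. Chen, and M. Davies, ``Sensing theorems for unsupervised learning in linear inverse problems,'' arXiv:2203.12513.
\bibitem{SC} A. Singer and M. Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 31, 2010.
\bibitem{KTT} F. Kir\'aly, L. Theran, and R. Tomioka, ``The algebraic combinatorial approach for low-rank matrix completion,'' \emph{JMLR}, vol. 16, 2015.
\bibitem{JJT} B. Jackson, T. Jord\'an, and S. Tanigawa, ``Unique low rank completability of partially filled matrices,'' \emph{J. Combin. Theory B}, vol. 121, 2016.
\bibitem{Ber} D. I. Bernstein, ``Completion of tree metrics and rank 2 matrices,'' \emph{Linear Algebra Appl.}, vol. 533, 2017.
\bibitem{PBN} D. Pimentel-Alarc\'on, N. Boston, and R. Nowak, ``A characterization of deterministic sampling patterns for low-rank matrix completion,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 10, 2016.
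\bibitem{Con} R. Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol. 33, 2005.
\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, and T. Tao, ``The Brascamp--Lieb inequalities: finiteness, structure and extremals,'' \emph{GAFA}, vol. 17, 2008.
\bibitem{LMS} M. Levi, J. Mosheiff, and N. Shagrithaya, ``Random Reed--Solomon codes and random linear codes are locally equivalent,'' arXiv preprint, 2024.
\bibitem{BCDZ} J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, ``From random to explicit via subspace designs with applications to local properties and matroids,'' arXiv preprint, 2025.
\bibitem{GK} V. Guruswami and S. Kopparty, ``Explicit subspace designs,'' \emph{Combinatorica}, vol. 36, 2016.
\bibitem{ASS} M. Agrawal, C. Saha, and N. Saxena, ``Quasi-polynomial hitting-set for set-depth-$\Delta$ formulas,'' \emph{STOC}, 2013.
\bibitem{FSS} M. Forbes, R. Saptharishi, and A. Shpilka, ``Hitting sets for multilinear read-once algebraic branching programs, in any order,'' \emph{STOC}, 2014.
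\bibitem{CCV} G. C\u{a}linescu, C. Chekuri, and J. Vondr\'ak, ``Disjoint bases in a polymatroid,'' \emph{Random Structures Algorithms}, vol. 35, 2009.
\bibitem{BJ} S. Bhojanapalli and P. Jain, ``Universal matrix completion,'' \emph{ICML}, 2014.
\bibitem{Tro} J. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol. 8, 2015.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Arrangements of subspaces}

This appendix uses the notation of Section \ref{sec:sub}. A set $M$ of multi-indices is a \emph{down-set} if $\mu\in M$ and $\nu\le\mu$ coordinatewise imply $\nu\in M$.

\begin{lemma}\label{lem:down}
If $M$ is a down-set with $e\ge1$ elements, then $\sum_i|\{\mu\in M:\mu_i>0\}|\le\frac12e\log_2e$.
\end{lemma}

\begin{proof}
Let $\mu$ be uniform on $M$, and let $H$ denote entropy in bits. Given the other coordinates $\mu_{-i}$, the coordinate $\mu_i$ is uniform on $\{0,\dots,l-1\}$ for some $l\ge1$. For every positive integer $l$ we have $1-1/l\le\frac12\log_2l$. Hence $\P[\mu_i>0]\le\frac12H(\mu_i\mid\mu_{-i})$. The chain rule gives $\sum_iH(\mu_i\mid\mu_{-i})\le H(\mu)=\log_2e$.
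\end{proof}

The next lemma is the converse to \eqref{eq:easy}.

\begin{lemma}\label{lem:key}
Let $p\ge1$. If $\ell(p)>0$, then there is a subspace $E\subseteq V$ of dimension $e\ge1$ with
\[
\sum_iu_i(E)\le(p-1)e+\tfrac12\,e\log_2e .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial solution.}
Take $\phi_i=(1,t_i,\dots,t_i^{p-1})$. The linear system defining $L_p(\phi)$ has coefficients polynomial in $t=(t_1,\dots,t_N)$. Since $\ell(p)$ is a minimum, the system has a nonzero solution for every real $t$. Its matrix therefore lacks full column rank over $\R(t)$. Clearing denominators gives a nonzero polynomial solution $\Delta(t)$. Put
\[
f(z,t)=\Delta(t)\,(1,z,\dots,z^{p-1})^\top .
\]
This is a nonzero $V$-valued polynomial of degree at most $p-1$ in $z$, and $f(t_i,t)\in K_i$ for all $t$ and $i$. Let $E$ be the span of the values of $f$, and let $e=\dim E$. If a linear form $\lambda$ on $E$ vanishes on $E\cap K_i$, then $z-t_i$ divides $\lambda(f)$.

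\emph{Step 2: derivatives.}
Define
\[
\partial_0=\frac{\partial}{\partial z}+\sum_{i=1}^N\frac{\partial}{\partial t_i},
\qquad \partial_i=\frac{\partial}{\partial t_i}\quad(i\in[N]),
\]
and write $\partial^\mu=\partial_0^{\mu_0}\cdots\partial_N^{\mu_N}$. These operators commute and do not increase the degree in $z$. Every $\partial_j$ with $j\ne i$, including $\partial_0$, annihilates $z-t_i$. So for $\lambda$ as in Step 1,
\begin{equation}\label{eq:div}
z-t_i\ \text{ divides }\ \lambda(\partial^\mu f)\qquad\text{whenever }\mu_i=0 .
\end{equation}

\emph{Step 3: a nonzero Wronskian.}
The operators $\partial_0,\dots,\partial_N$ form a basis of the constant vector fields. By Taylor's formula, the values of the $\partial^\mu f$ at the origin span $E$. Hence the $\partial^\mu f$ span $E\otimes\mathbb F$ over the field $\mathbb F=\R(z,t)$.

Let $\prec$ be the graded lexicographic order on multi-indices. Let $M$ be the set of $\mu$ for which $\partial^\mu f$ is not in the $\mathbb F$-span of $\{\partial^\nu f:\nu\prec\mu\}$. The derivatives indexed by $M$ form a basis, so $|M|=e$.

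If $\mu\notin M$, write $\partial^\mu f=\sum_{\nu\prec\mu}c_\nu\partial^\nu f$ and apply $\partial_j$. The right side then involves only the indices $\nu$ and $\nu+\mathbf e_j$, all of which precede $\mu+\mathbf e_j$. Thus $\mu+\mathbf e_j\notin M$, which shows that $M$ is a down-set.

Fix a real basis of $E$ and let
\[
W=\det\big[\partial^\mu f\big]_{\mu\in M}.
\]
This is a nonzero polynomial of degree at most $(p-1)e$ in $z$. Changing the basis multiplies it by a nonzero constant.

\emph{Step 4: counting zeros.}
Fix $i\in[N]$ and let $m_i=|\{\mu\in M:\mu_i>0\}|$. Choose the basis so that the first $u_i(E)$ coordinates vanish on $E\cap K_i$. By \eqref{eq:div}, every entry of these rows is divisible by $z-t_i$, except possibly in $m_i$ columns. Each term in the expansion of the determinant therefore has at least $u_i(E)-m_i$ factors divisible by $z-t_i$. So $(z-t_i)^{(u_i(E)-m_i)_+}$ divides $W$.

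The polynomials $z-t_i$ are pairwise coprime. Comparing degrees in $z$ gives
\[
\sum_i\big(u_i(E)-m_i\big)\le(p-1)e .
\]
Lemma \ref{lem:down} bounds $\sum_im_i$ by $\frac12e\log_2e$.
\end{proof}

\begin{lemma}\label{lem:example}
Let $r\ge2$, $m\ge1$ and $n\ge2^{m+1}$. There is an arrangement with $\dim V=n$ and $\ell(r)>0$ such that $\sum_iu_i(E)\ge(r-2+m/4)\dim E$ for all $E$.
\end{lemma}

\begin{proof}
Let $H=(\R^2)^{\otimes(m+1)}$, with factors numbered $0,\dots,m$. For $i\in[m]$, let $S_i$ consist of the tensors invariant under exchanging factors $0$ and $i$. Its codimension is $\frac14\dim H$. The function
\[
g(F)=\sum_{i=1}^m\big(\dim(F+S_i)-\dim S_i\big)-\frac m4\dim F
\]
on subspaces of $H$ vanishes at $0$ and at $H$. It therefore has a minimizer $F\ne H$. Let $V'=H/F$, and let $K_i$ be the image of $S_i$. For a subspace $E=F'/F$ of $V'$,
\[
\sum_{i=1}^mu_i(E)-\frac m4\dim E=g(F')-g(F)\ge0 .
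\]
Embed $V'$ in a space $V$ of dimension $n$. The inequality extends to all $E\subseteq V$, because $u_i(E)=u_i(E\cap V')+\dim E-\dim(E\cap V')$. Add $r-2$ further subspaces $K_i=0$, each of which contributes $\dim E$. This gives the stated bound.

Given $\phi$, choose a surjection $\Pi:\R^r\to\R^2$ that annihilates the last $r-2$ vectors and depends only on them. Define
\[
\Delta x=\Pi x\otimes\Pi\phi_1\otimes\cdots\otimes\Pi\phi_m\pmod F .
\]
Then $\Delta\phi_i\in K_i$ for every $i$. Product tensors span $H$ and $F\ne H$, so $\Delta\ne0$ for generic $\phi_1,\dots,\phi_m$. Thus $L_r(\phi)\ne0$ for almost every $\phi$, and $\ell(r)>0$.
\end{proof}

\begin{lemma}\label{lem:binomial}
Let $K_1,K_2,\dots$ be i.i.d.\ random subspaces of an $n$-dimensional space, and let $\kappa\in[0,1]$. Suppose that $\E\,u_1(E)\ge\kappa\dim E$ for every fixed $E$. Let $\ell_N$ refer to the first $N$ subspaces. Then for all $p\ge0$,
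\[
\E\,\ell_N(p)\le n\,\E\big(p-\Bin(N,\kappa)\big)_+ .
\]
\end{lemma}

\begin{proof}
Let $p\ge1$ and condition on $K_1,\dots,K_N$. Write $\bar\phi$ for $\phi$ with the last coordinate of each vector removed. Choose $\phi$ generic, so that $\dim L_p(\phi)=\ell_N(p)$ and $\dim L_{p-1}(\bar\phi)=\ell_N(p-1)$.

On $L_p(\phi)$, the map $\Delta\mapsto\Delta\mathbf e_p$ has kernel isomorphic to $L_{p-1}(\bar\phi)$. Its image $G$ therefore has dimension $\ell_N(p)-\ell_N(p-1)$. Taking $\phi_{N+1}=\mathbf e_p$ imposes exactly $u_{N+1}(G)$ new equations, so $\ell_{N+1}(p)\le\ell_N(p)-u_{N+1}(G)$. Since $G$ does not depend on $K_{N+1}$,
\[
\E[\ell_{N+1}(p)\mid K_1,\dots,K_N]\le(1-\kappa)\,\ell_N(p)+\kappa\,\ell_N(p-1).
\]
The claimed bound satisfies this recursion with equality. It also has the boundary values $\ell_0(p)=np$ and $\ell_N(0)=0$. The result follows by induction on $N$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

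If $\rk X_i<r$ and $\cB$ is regular, then $X_i\cB=\im X_i$. Such a system has $K_i=V$ and rules out no regular subspace. In the next two proofs we omit these systems from $\Psi$, so that \eqref{eq:kernel} applies. Regularity still refers to all systems.

\begin{lemma}\label{lem:nec}
Either $\ell_\cB(r)=0$ for almost every $\cB$, or for almost every $(B_0,\phi)$ infinitely many subspaces are consistent.
\end{lemma}

\begin{proof}
Consider the open set of full measure on which $B$ spans a regular subspace and $D\Psi$ has maximal rank. By \eqref{eq:kernel}, $\dim L_r(\phi)$ is constant on this set. If the constant is zero, the first alternative holds.

Otherwise, by the constant rank theorem, the fiber of $\Psi$ through each point of the set is locally a manifold with tangent space $\ker D\Psi$. It contains a curve whose velocity $\dot B$ is nonzero modulo $\cB$. The column space moves along this curve and is regular near the starting point. This gives infinitely many consistent subspaces.
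\end{proof}

\begin{lemma}\label{lem:suff}
If $\ell_\cB(r+1)=0$ for one regular $\cB$, then the designs are identifying.
\end{lemma}

\begin{proof}
\emph{Step 1: every system is redundant.}
Let the superscript $-i$ denote deletion of system $i$. Suppose that $\ell_\cB^{-i}(r)>0$. Given any $\psi\in(\R^{r+1})^N$, choose a surjection $\Pi:\R^{r+1}\to\R^r$ with $\Pi\psi_i=0$, and a nonzero $\Delta\in L_r^{-i}((\Pi\psi_j)_{j\ne i})$. Then $\Delta\Pi$ is a nonzero element of $L_{r+1}(\psi)$, contrary to the hypothesis. So $\ell^{-i}_\cB(r)=0$ for all $i$.

By \eqref{eq:kernel}, the kernel of $D\Psi^{-i}$ has dimension $r^2$ at one point. It therefore has dimension at most $r^2$ generically. Using \eqref{eq:kernel} again, at a generic $(B_0,\phi)$ the arrangement of $\cB_0$ has $L_r^{-i}(\phi)=0$ for all $i$.

The dual of $\R^d/\cB_0$ is $\cB_0^\perp$, and the annihilator of $K_j$ is $U_j=\cB_0^\perp\cap\im X_j^\top$. In dual form, we have shown that
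\begin{equation}\label{eq:span}
\sum_{j\ne i}U_j\otimes\phi_j=\cB_0^\perp\otimes\R^r\qquad\text{for all }i .
\end{equation}
In particular, $\sum_jU_j=\cB_0^\perp$.

\emph{Step 2: tangent spaces.}
Let $\mathcal Y$ be the Zariski closure of the image of $\Psi$ over $\mathbb C$. It is irreducible, and its dimension is the maximal rank of $D\Psi$. The preimage of its singular locus is a proper subvariety. So at a generic $(B_0,\phi)$, the image of $D\Psi$ is the whole tangent space of $\mathcal Y$ at $\Psi(B_0,\phi)$. At any point of the same fiber, the image of $D\Psi$ lies in this tangent space. Hence
\begin{equation}\label{eq:tangent}
\Psi(B',\phi')=\Psi(B_0,\phi)\quad\Longrightarrow\quad\im D\Psi(B',\phi')\subseteq\im D\Psi(B_0,\phi).
\end{equation}

\emph{Step 3: uniqueness.}
Fix $(B_0,\phi)$ satisfying \eqref{eq:span} and \eqref{eq:tangent}. A consistent subspace with basis $B'$ gives a point $(B',\phi')$ of the same fiber.

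Take any $i$ and any $\omega_i\in U_i$. By \eqref{eq:span}, there are $\omega_j\in U_j$ for $j\ne i$ such that $\sum_j\omega_j\phi_j^\top=0$, where the sum includes $i$. Write $\omega_j=X_j^\top a_j$. For all $\dot B$ and $\dot\phi$,
\[
\sum_j\big\langle a_j,\,X_j(\dot B\phi_j+B_0\dot\phi_j)\big\rangle
=\Big\langle\sum_j\omega_j\phi_j^\top,\,\dot B\Big\rangle+\sum_j\langle B_0^\top\omega_j,\dot\phi_j\rangle=0 .
\]
So $(a_j)_j$ is orthogonal to $\im D\Psi(B_0,\phi)$, and by \eqref{eq:tangent} also to $\im D\Psi(B',\phi')$. Varying only $\phi_i'$ shows that $B'^\top\omega_i=0$. Therefore $\im B'$ is orthogonal to $\sum_iU_i=\cB_0^\perp$, and $\im B'=\cB_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $k<r$, then \eqref{eq:easy} gives $\ell_\cB(r)>0$ for every regular $\cB$. Lemma \ref{lem:nec} proves (a).

If \eqref{eq:suff} holds, then Lemma \ref{lem:key} with $p=r+1$ gives $\ell_\cB(r+1)=0$, and Lemma \ref{lem:suff} applies. Since $e\le d-r$, the condition on $k$ implies \eqref{eq:suff} for a maximizer in \eqref{eq:k}. This proves (b).

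For the last claim, apply Lemma \ref{lem:example} with $n=d-r$ and $m=\lfloor\log_2n\rfloor-1$. Write $\R^d=\R^r\oplus V$ and choose $X_i$ with kernel $K_i\subseteq V$. A generic $\cB$ is complementary to $V$. It is then regular, and its arrangement is isomorphic to the given one. Thus
\[
k\ge r-2+\frac m4\ge r+\frac14\log_2n-\frac52,
\]
while $\ell_\cB(r)>0$ for almost every $\cB$. Lemma \ref{lem:nec} completes the proof.
\end{proof}

\section{Proofs for random designs}\label{app:random}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Let $\cB$ be almost surely regular. By Lemmas \ref{lem:suff} and \ref{lem:binomial} and Markov's inequality,
\[
\P[\text{not identifying}]\le\E\,\ell_\cB(r+1)\le(d-r)(r+1)\,\P\big[\Bin(N,\kappa(\cB))\le r\big].
\]
Let $\kappa(\cB)$ tend to $\kappa$ and apply \eqref{eq:chernoff}. This gives the second bound.

For the first bound we may assume that $N\kappa<r$. If the designs are identifying, then $k(\cB)\ge r$ for almost every $\cB$, by Lemma \ref{lem:nec} and \eqref{eq:easy}. By Fubini's theorem, some almost surely regular $\cB$ satisfies $\P[\text{identifying}]\le\P[k(\cB)\ge r]$.

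For any fixed nonzero $E\subseteq\R^d/\cB$, we have $k(\cB)\le\sum_iu_i(E)/\dim E$. The right side is a sum of independent $[0,1]$-valued variables. We can choose $E$ so that its mean is arbitrarily close to $N\kappa(\cB)\le N\kappa$. Now apply \eqref{eq:chernoff} with $x=r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(a) Fix a subspace $\cE$. Consider the input $v_s=\sum_{l=1}^T\zeta_l^s$, with distinct nonzero real $\zeta_l$. The row space of $X$ is then spanned by the vectors $(\zeta_l^{-j})_{j\in[d]}$. A nonzero vector is orthogonal to $(\zeta^{-j})_j$ for only finitely many $\zeta$. So the $\zeta_l$ can be chosen one at a time to make $\dim X\cE=\min(T,\dim\cE)$.

This rank is therefore attained for generic inputs, and hence almost surely. It follows that every $\cB$ is almost surely regular, and that
\[
\kappa(\cB)=\min_{1\le e\le d-r}\frac{\min(T-r,e)}e=\frac{T-r}{d-r}.
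\]

(b) Let $\Omega$ be the selected set, and let $\kappa_0$ be the minimum in the statement. Every set has positive probability. So $\cB$ is almost surely regular exactly when any $r$ coordinates are linearly independent on $\cB$. In particular $\mathbf e_j\notin\cB$. The choice $\cE=\cB+\R\mathbf e_j$ gives $\kappa(\cB)\le p_j$. The choice $\cE=\R^d$ gives
\[
\kappa(\cB)\le\frac{\E(|\Omega|-r)_+}{d-r}\le\frac{T-r+\sqrt T}{d-r}.
\]

For the lower bound, fix $\varepsilon\in(0,1)$ and put $q=(1-\varepsilon)\kappa_0$. Generate $\Omega$ as the union of independent sets $\Omega'$ and $\Omega''$, which contain each $j$ independently with probabilities $(p_j-q)/(1-q)$ and $q$. Then
\[
\E|\Omega'|-r=\frac{T-r-q(d-r)}{1-q}\ge\varepsilon(T-r),\qquad\operatorname{Var}|\Omega'|\le T .
\]
By Chebyshev's inequality, $|\Omega'|\ge r$ with probability $1-o(1)$.

Condition on such an $\Omega'$, and let $\cE\supsetneq\cB$ have dimension $r+e$. Any $r$ coordinates from $\Omega'$ are independent on $\cE$. They extend, by $e$ further coordinates, to a basis of its dual. Each of these lies in $\Omega''$ with probability $q$. Hence $\E[\dim X\cE-\dim X\cB]\ge(1-o(1))qe$, uniformly in $\cE$. Since $\varepsilon$ is arbitrary, the claim follows.
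\end{proof}

\section{Proofs for matrix completion}\label{app:mc}

We first put rows and columns on an equal footing and allow them to be replaced by blocks. Let $\cB\subseteq(\R^q)^d$ and $\cC\subseteq(\R^{q'})^N$ be subspaces. Their \emph{rates} are $\dim\cB/q$ and $\dim\cC/q'$. Call the pair $(\cB,\cC)$ \emph{rigid} if no nonzero matrix in
\[
\cB\otimes\R^{Nq'}+\R^{dq}\otimes\cC
\]
vanishes on all the $q\times q'$ blocks $(j,i)$ with $j\in\Omega_i$. This definition is symmetric under transposition.

Let $Z_i\subseteq\R^{dq}$ consist of the vectors that vanish on the blocks indexed by $\Omega_i$. Let $V=\R^{dq}/\cB$, and let $K_i$ be the image of $Z_i$. Reducing the columns of a matrix modulo $\cB$ shows that the pair is rigid if and only if both of the following hold:
\begin{enumerate}
\item[(R1)] $\cB\cap Z_i=0$ for all $i$.
\item[(R2)] No nonzero element of $V\otimes\cC$ has, for every $i$, all the columns of its $i$th block in $K_i$.
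\end{enumerate}
Suppose that $q'=1$ and that $\cC$ is the row space of a rank $p$ matrix $[\phi_1\cdots\phi_N]\in\R^{p\times N}$. Then (R2) says that $L_p(\phi)=0$.

For integers $0\le s\le N$ and $h\ge1$, define the multiplicity code
\[
\cH_N(s,h)=\big\{(f^{(a)}(i))_{i\in[N],\,0\le a<h}:\ f\in\R[z],\ \deg f<sh\big\}\subseteq(\R^h)^N .
\]
It has rate $s$.

\begin{lemma}\label{lem:exchange}
Let $(\cB,\cC)$ be rigid, let $\rho$ be the rate of $\cC$, and put $n=dq$.
\begin{enumerate}
\item[(i)] If $s+1\le\rho$ and $h\ge n(s+1)$, then $(\cB,\cH_N(s,h))$ is rigid.
\item[(ii)] If $p\ge1$ is an integer with $p-1+\frac12\log_2n<\rho$, then $(\cB,\cC')$ is rigid for some $p$-dimensional $\cC'\subseteq\R^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (R1) does not involve $\cC$, so only (R2) needs checking. Counting the equations that (R2) imposes on $E\otimes\cC$ gives
\begin{equation}\label{eq:rate}
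\sum_iu_i(E)\ge\rho\dim E\qquad\text{for all }E\subseteq V .
\end{equation}
In case (ii), Lemma \ref{lem:key} then gives $\ell(p)=0$. Since $p-1<\rho\le N$, a generic $\phi$ also has rank $p$. Its row space is the required $\cC'$.

For (i) we use the argument of \cite{GK}. A violation of (R2) is a nonzero $V$-valued polynomial $f$ of degree less than $sh$, with $f^{(a)}(i)\in K_i$ for all $i$ and all $a<h$. Let $E$ be the span of its coefficients, and let $e=\dim E\le n$. The Wronskian $\det[f,f',\dots,f^{(e-1)}]$ is nonzero and has degree less than $esh$.

In a suitable basis of $E$, there are $u_i(E)$ coordinates of $f$ that vanish to order at least $h$ at $i$. So the Wronskian vanishes there to order at least $u_i(E)(h-n)$. With \eqref{eq:rate}, this gives $(s+1)(h-n)<sh$. That is, $h<n(s+1)$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
For each integer $0\le s<\min(d,N)$, test whether the pair
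\[
\big(\cH_d(s,dN),\ \cH_N(s,d^3N)\big)
\]
is rigid. Return the largest $s$ that passes; the value $s=0$ always does. Each test compares ranks of integer matrices of polynomial size and bit length, so it takes polynomial time.

Suppose that the pattern is completable at rank $r$. All $|\Omega_i|\ge r$, so regular subspaces satisfy (R1). By Lemma \ref{lem:nec}, there is a rigid pair with $q=q'=1$ and both dimensions equal to $r$. Apply Lemma \ref{lem:exchange}(i) with $s=r-1$ to the transposed pair, using $dN\ge Nr$. Apply it again on the other side, using $d^3N\ge d^2Nr$. The test therefore passes at $r-1$, and the output is at least $r-1$.

Conversely, suppose that the test passes at $s$ and that $1\le r<s-\log_2(dN)$. Apply Lemma \ref{lem:exchange}(ii) with $n=d^2N$ and $p=r+1$. Then apply it to the transposed pair with $n=N$ and $p=r$. We obtain a rigid pair with $q=q'=1$, $\dim\cB=r$ and $\dim\cC=r+1$. By (R1), $\cB$ is regular and all $|\Omega_i|\ge r$. By (R2), $\ell_\cB(r+1)=0$. Lemma \ref{lem:suff} shows that the pattern is completable at rank $r$.
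\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:expander}]
Let $A$ be the incidence matrix, and put $Q=AA^\top-(DT/d)\mathbf1\mathbf1^\top$. Then $0\preceq Q\preceq\eta^2DT\,I$, and the diagonal entries of $Q$ are at most $D$. Let $B\in\R^{d\times r}$ have independent uniform signs as entries. Write $B_i$ for its rows in $\Omega_i$, and $S_a$ for the diagonal matrix formed from its $a$th column.

We use two standard bounds.
\begin{itemize}
\item Independent $d\times d$ matrices with $0\preceq M_a\preceq LI$ satisfy $\E\|\sum_aM_a\|\le2\|\sum_a\E M_a\|+L\ln d$ \cite[Thm.~5.1.1]{Tro}.
\item The least singular value of a $T\times r$ matrix of independent signs is at least $\sqrt T-C'(\sqrt r+t)$ with probability at least $1-2\exp(-t^2)$, where $C'$ is universal \cite[Thm.~4.6.1]{Ver}.
\end{itemize}
Apply the first to $M_a=S_aQS_a$, whose mean is the diagonal part of $Q$, and use Markov's inequality. Apply the second to each $B_i$ with $t^2=\ln(8N)$. If $C$ is large enough, then with probability at least $1/4$,
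\[
\Big\|\sum_aS_aQS_a\Big\|\le4rD+2\eta^2DT\ln d,\qquad B_i^\top B_i\succeq\tfrac T2I\ \text{ for all }i .
\]
Fix such a $B$. Its span $\cB$ is regular. Identify $V$ with $\cB^\perp$, and let $U_i$ consist of the vectors of $\cB^\perp$ supported on $\Omega_i$. Then $K_i$ is the orthogonal complement of $U_i$ in $V$.

Let $x\in\cB^\perp$ be a unit vector, and let $x_i$ be its restriction to $\Omega_i$. Since $\mathbf1^\top S_ax=0$,
\[
\sum_i\|B_i^\top x_i\|^2=\sum_a\|A^\top S_ax\|^2=\sum_ax^\top S_aQS_ax .
\]
Therefore
\[
\sum_i\|P_{U_i}x\|^2=\sum_i\Big(\|x_i\|^2-x_i^\top B_i(B_i^\top B_i)^{-1}B_i^\top x_i\Big)
\ge D\big(1-8r/T-4\eta^2\ln d\big).
\]
Finally, $u_i(E)=\rk(P_{U_i}P_E)\ge\|P_{U_i}P_E\|_{\mathrm F}^2$ for every $E\subseteq V$. Summing the last display over an orthonormal basis of $E$ gives the claimed bound on $k(\cB)$, and hence on $k$.
\end{proof}

\end{document}
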